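\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Sc}{\overline{S}}

\begin{document}

\begin{frontmatter}

\title{On the Range of Nonwindowed Geometric Scattering Transforms:\\ Majorants, Entropy, and Independence of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be a closed connected Riemannian manifold. We study which arrays occur as the $m$-layer scattering moments of a function on $\M$, for wavelets generated by a nonincreasing Schwartz low-pass filter. If the filter is strictly decreasing and $1<q\le 2$, a nonnegative array indexed by the frequency-decreasing paths at sufficiently fine scales is majorized by the $\Lb^q$ moments of an $\Lb^q$ function if and only if it is square summable. The function can then be chosen bounded. For a finite set of exponents $Q\subset[1,2]$, the moments of the $\lambda$-bandlimited functions in the unit ball of $\Lb^2$ have $\varepsilon$-entropy asymptotic to $|Q|(\log_2\lambda)^m\log(1/\varepsilon)/m!$ when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log\lambda)$. The moments along well-separated frequency-decreasing paths can be prescribed exactly and independently in a small cube. Finally, the moments with an exponent $q\in(1,2)$ cannot be stably recovered from the $\Lb^1$ moments of all depths, although those with $q=2$ can.
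\end{abstract}

\end{frontmatter}

\section{Introduction}
Throughout, $\M$ is a smooth, compact, connected Riemannian manifold of dimension $n\ge1$ without boundary. We write $L=-\Delta$ for its nonnegative Laplace--Beltrami operator and $\mu$ for its volume measure, normalized so that $\mu(\M)=1$. The norm of $\Lb^q(\M)$ is $\|\cdot\|_q$, and $\|\cdot\|$ denotes the $\ell^2$ norm of an array or the norm of an operator between Hilbert spaces. Signals are real valued. The set $B_\lambda$ consists of the $\lambda$-bandlimited functions with $\|f\|_2\le1$, where bandlimited means spanned by eigenfunctions of $L$ with eigenvalue less than $\lambda$. The circle $\T=\R/2\pi\Z$ also carries its probability measure.

Mallat \cite{mallat} introduced the scattering transform as a tractable model of a convolutional network. It alternates wavelet transforms with the modulus and then averages. The resulting coefficients are indexed by paths $p=(j_1,\dots,j_m)$ of scales. In computations one usually keeps only the \emph{frequency-decreasing} paths \cite{brunamallat}, which for us are those with $j_1\le\dots\le j_m$. The coefficients serve as features for classification and as targets from which signals are synthesized \cite{angles}.

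Perlmutter, Gao, Wolf and Hirn \cite{geometric} carried the construction to compact manifolds, where the fully invariant coefficients are $\Lb^1$ norms of the cascade. Other $\Lb^q$ norms, called scattering moments, were used for point clouds in \cite{chew} and studied on Euclidean space in \cite{chl}. Chua and Yang \cite{chuayang} measured the $m$-layer moments on a manifold in $\ell^2(\Z^m)$. Under a condition on the coordinate charts, they obtained a bounded map $\Lb^q(\M)\to\ell^2(\Z^m)$ for $1<q<2$, and they proved its stability to diffeomorphisms on bandlimited functions. Their motivation is that the moments summarize a high-dimensional signal by a few informative numbers.

Boundedness and stability are upper estimates, and they do not say how informative the numbers are. Much of the related theory concerns energy propagation \cite{waldspurger,getter} and deformations \cite{gettertrapasso}. Closer to our question, H\"aberle and B\"olcskei \cite{haberle} measure the image of finite-dimensional scattering networks by its separation capacity. We are not aware of an earlier converse to the bound of \cite{chuayang}, or of an asymptotic formula for the entropy of the moments. We prove both for every number of layers and on every $\M$, under the hypotheses stated next.

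\subsection{Size and Redundancy of a Representation}
Fix the number of layers $m$, and let the wavelets come from a nonincreasing Schwartz low-pass filter $G$. We ask three questions about the set of all possible moments.

First, is $\ell^2$ the right space? Suppose that $G$ is strictly decreasing, as it is for the heat wavelets. Theorem \ref{thm:majorant} shows that every square-summable array on the frequency-decreasing paths at sufficiently fine scales is majorized by the $\Lb^1$ moments of one bounded function. On these paths the norm of \cite{chuayang} therefore captures every restriction on the size of the moments. For Fourier coefficients, the corresponding statement is the theorem of de Leeuw, Kahane and Katznelson \cite{dlkk}; see also \cite{nazarov}. Those proofs rely on linearity, which is lost after the first layer.

Second, how much information do the moments carry? Let $Q\subset[1,2]$ be finite and nonempty. Let $\mathcal N(\lambda,\varepsilon)$ be the least number of balls of radius $\varepsilon$ in $\ell^2(\Z^m\times Q)$ that cover the $m$-layer moments of $B_\lambda$, with all paths included. Theorem \ref{thm:entropy} gives
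\begin{equation}\label{eq:weyl}
\log\mathcal N(\lambda,\varepsilon)=(1+o(1))\,|Q|\,\frac{(\log_2\lambda)^m}{m!}\,\log\frac1\varepsilon
\qquad\text{as }\varepsilon\to0\text{ and }\frac{\log(1/\varepsilon)}{\log\lambda}\to0^+.
\end{equation}
The leading term does not depend on the manifold, its dimension, or the wavelet. It is the entropy of a full Euclidean ball with one coordinate for each exponent and each frequency-decreasing path with scales between $-\log_2\lambda$ and $0$. Theorem \ref{thm:cube} adds that all but a vanishing fraction of these coordinates can be prescribed exactly in a cube of side $(\log\lambda)^{-C}$.

Third, could more layers replace the exponents $q\in(1,2)$? The $\Lb^2$ moments are a Lipschitz function of the $\Lb^1$ moments of all depths. Theorem \ref{thm:exponent} shows that for $1<q<2$ there is not even a uniformly continuous dependence of this kind on uniformly bounded signals.

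Our signals are nested amplitude modulations. That a second scattering layer detects the envelope of a modulated signal was explained by And\'en and Mallat \cite{anden}. We superpose arbitrarily many such modulations, at every depth, with an $\ell^2$ error that does not depend on their number. Brouwer's fixed point theorem then removes the error.

\section{A Review of Nonwindowed Geometric Scattering}

\subsection{Spectral Wavelets}
We use the wavelets of \cite{geometric,chuayang}. Let $G:[0,\infty)\to[0,1]$ be the restriction of a Schwartz function, nonincreasing, with $G(0)=1$. Put
$$\psi(\lambda)=\big(G(\lambda/2)^2-G(\lambda)^2\big)^{1/2},\qquad \Psi_j=\psi(2^jL),\quad j\in\Z.$$
The heat wavelets correspond to $G(\lambda)=e^{-\lambda}$. Constants $c,C>0$ may depend on $\M$, $G$, $m$ and the exponents, and may change from line to line.

We have $\psi(0)=0$. For $\lambda>0$, telescoping gives
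\begin{equation}\label{eq:tails}
\sum_{j>k}\psi(2^j\lambda)^2=G(2^k\lambda)^2,\qquad \sum_{j\le k}\psi(2^j\lambda)^2=1-G(2^k\lambda)^2\le C2^k\lambda .
\end{equation}
In particular $\sum_j\psi(2^j\lambda)^2=1$ and $\psi(2^u)\le C2^{-|u|/2}$. The sum $\sum_j2^j\lambda|(\psi^2)'(2^j\lambda)|$ is bounded in $\lambda$, and $|\sqrt a-\sqrt b|^2\le|a-b|$. Hence
\begin{equation}\label{eq:holder}
\sum_j|\psi(2^j\lambda)-\psi(2^j\lambda')|^2\le C|\log(\lambda/\lambda')|,\qquad\lambda,\lambda'>0.
\end{equation}

\subsection{Scattering Moments}
For $p=(j_1,\dots,j_m)\in\Z^m$ define
$$U[j]f=|\Psi_jf|,\qquad U[p]=U[j_m]\cdots U[j_1],\qquad \Sc_q[p]f=\|U[p]f\|_q,\qquad \Sc_q^mf=(\Sc_q[p]f)_{p\in\Z^m}.$$
Adding an integer to a path means adding it to every entry. We use the same symbols on $\T$, and on a finite disjoint union of circles with its probability measure.

Since $\sum_j\|\Psi_jf\|_2^2=\|f\|_2^2-(\int f\,d\mu)^2$ and the modulus is nonexpansive,
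\begin{equation}\label{eq:nonexp}
\|\Sc_q^mf-\Sc_q^mg\|^2\le\sum_{p\in\Z^m}\|U[p]f-U[p]g\|_2^2\le\|f-g\|_2^2,\qquad1\le q\le2.
\end{equation}
For inputs in $\Lb^q$ we need the bound of \cite{chuayang}. A standard multiplier argument gives it without a condition on the charts.

\begin{lemma}\label{lem:upper}
For $1<q\le2$ we have $\|\Sc_q^mf\|\le C\|f\|_q$.
\end{lemma}
\begin{proof}
Write $P(u)=\psi(2^u)^2=\int_{u-1}^u\gamma$, where $\gamma(u)=-\frac{d}{du}G(2^u)^2$. The function $\gamma$ is nonnegative, and it and all its derivatives are bounded. Interpolating on $[u-1,u]$ between the $\Lb^1$ norm of $\gamma$ and a high $C^N$ norm gives $|P^{(k)}(u)|\le C_{k,\vartheta}P(u)^{1-\vartheta}$ for every $\vartheta\in(0,1)$. By the chain rule,
$$|(\sqrt P)^{(k)}(u)|\le C_kP(u)^{1/4}\le C_k2^{-|u|/4}$$
wherever $P>0$. These derivatives tend to zero at the zeros of $P$, so $\sqrt P$ is smooth and the bound holds everywhere.

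Thus the functions $\sum_j\pm\psi(2^j\lambda)$ satisfy Mikhlin's conditions of every order, uniformly in the signs. The corresponding functions of $L$ are uniformly bounded on $\Lb^q$; see \cite{seegersogge}, or \cite{zygmund} for the circle. The inequalities of Minkowski and Khintchine give
$$\Big(\sum_j\|\Psi_jf\|_q^2\Big)^{1/2}\le\Big\|\Big(\sum_j|\Psi_jf|^2\Big)^{1/2}\Big\|_q\le C\|f\|_q .$$
Apply this once per layer.
\end{proof}

\section{Constructing Signals with Given Moments}
This section contains the two estimates behind Sections \ref{sec:majorant} and \ref{sec:entropy}. The first reduces the problem to a union of circles. The second solves it approximately on one circle.

\subsection{Transplanting from Circles}
Transplantation between flat and curved spaces is classical for linear multipliers \cite{kst}. We need a quantitative version that commutes with the modulus.

Fix $x_0\in\M$ and $r_0>0$ smaller than the injectivity radius, and put $\theta=\operatorname{dist}(x_0,\cdot)$. On the closure of $\Omega=\{r_0/2<\theta<r_0\}$, the function $\theta$ is smooth and $|\nabla\theta|=1$. For $x\in\Omega$ let
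$$v(x)=\mu\{r_0/2<\theta<\theta(x)\}/\mu(\Omega).$$
This is a smooth function of $\theta$ with derivative bounded above and below, and it is uniformly distributed on $(0,1)$.

Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$. Given an integer $R\ge1$, put $\chi_b=\beta(Rv-b)$ for $0\le b<R$, extended by zero outside $\Omega$. These functions have disjoint supports, and
$$\int\chi_b^q\,d\mu=\gamma_q/R,\qquad\gamma_q:=\mu(\Omega)\int_0^1\beta^q .$$
Let $X_R$ be the disjoint union of $R$ circles. A function on it is a tuple $\varphi=(\varphi_b)$, with $\|\varphi\|_q^q=R^{-1}\sum_b\|\varphi_b\|_q^q$. For an integer $t$ with $N=2^t\ge R$, define
$$E\varphi=\sum_b\chi_b\,\varphi_b(N\theta).$$
Then $|E\varphi|=E|\varphi|$ and $\|E\varphi\|_\infty\le\|\varphi\|_\infty$.

\begin{lemma}\label{lem:transfer}
For $1\le q\le2$, with constants independent of $R$ and $N$, we have $\|E\varphi\|_2\le C\|\varphi\|_2$, $\|\nabla E\varphi\|_2\le CN(\|\varphi\|_2+\|\varphi'\|_2)$, and
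$$\Big(\sum_{p\in\Z_{\le0}^m}\big|\Sc_q[p-2t]E\varphi-\gamma_q^{1/q}\,\Sc_q[p]\varphi\big|^2\Big)^{1/2}\le C(R/N)^{1/5}\|\varphi\|_2 .$$
\end{lemma}
\begin{proof}
On the support of $\chi_b$, the function $\theta$ takes values in an interval of length at most $C/R$. So for $g\in\Lb^2(\T)$, the integral of $g(N\theta)^2$ over that support is at most $CR^{-1}\|g\|_2^2$. Since $|\nabla\chi_b|\le CR$, the first two bounds follow.

The image of $\chi_b^q\mu$ under $\theta$ has a compactly supported density of total variation at most $C$. If $g\ge0$ is $2\pi$-periodic with mean $\bar g$, then $g(Ns)-\bar g$ has a primitive bounded by $2\pi\bar g/N$. Integrating by parts with $g=|\varphi_b|^q$ and summing over $b$ gives $|\|E\varphi\|_q^q-\gamma_q\|\varphi\|_q^q|\le C(R/N)\|\varphi\|_q^q$. As $|y^{1/q}-1|\le|y-1|$ for $y\ge0$, we obtain
\begin{equation}\label{eq:norms}
\big|\|E\varphi\|_q-\gamma_q^{1/q}\|\varphi\|_q\big|\le C(R/N)\|\varphi\|_2 .
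\end{equation}

Let $L_0=-d^2/ds^2$ on $X_R$. Because $|\nabla\theta|=1$,
$$(LE-N^2EL_0)\varphi=-\sum_b\Big[(\Delta\chi_b)\varphi_b(N\theta)+N(2\nabla\chi_b\cdot\nabla\theta+\chi_b\Delta\theta)\varphi_b'(N\theta)\Big].$$
The right side has $\Lb^2$ norm at most $C(R^2\|\varphi\|_2+NR\|\varphi'\|_2)$. For $j\le0$, put $H=(1+2^jN^{-2}L)^{-1}$ and $H_0=(1+2^jL_0)^{-1}$. Then
$$HE-EH_0=-2^jN^{-2}H(LE-N^2EL_0)H_0 .$$
Since $\|(H_0\varphi)'\|_2\le2^{-j/2}\|\varphi\|_2$, this gives $\|HE-EH_0\|\le\delta_j:=C2^{j/2}R/N$.

Let $g(y)=\psi(1/y-1)$ on $(0,1]$ and $g=0$ elsewhere. Then $g(H)=\Psi_{j-2t}$ on $\M$ and $g(H_0)=\Psi_j$ on $X_R$. The function $g^2$ is Lipschitz, so $g$ is H\"older continuous of order $1/2$. Its mollification $g_h$ at scale $h$ satisfies $\|g-g_h\|_\infty\le Ch^{1/2}$ and $\int|u\widehat{g_h}(u)|\,du\le Ch^{-2}$. Duhamel's formula gives $\|e^{iuH}E-Ee^{iuH_0}\|\le|u|\delta_j$. Fourier inversion, with $h=\delta_j^{2/5}$, now yields
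$$\|\Psi_{j-2t}E-E\Psi_j\|\le C(h^{1/2}+h^{-2}\delta_j)\le C\delta_j^{1/5}.$$
The squares of these bounds sum over $j\le0$ to at most $C(R/N)^{2/5}$. Since $E$ commutes with the modulus, induction on the number of layers and \eqref{eq:nonexp} give
$$\Big(\sum_{p\in\Z_{\le0}^m}\|U[p-2t]E\varphi-EU[p]\varphi\|_2^2\Big)^{1/2}\le C(R/N)^{1/5}\|\varphi\|_2 .$$
To finish, apply \eqref{eq:norms} to each $U[p]\varphi$ and sum the squares.
\end{proof}

\subsection{Nested Amplitude Modulation}
We now work on $\T$. Fix an integer $\ell\ge1$, an even integer $\Gamma\ge20$, a residue $z\in(\Z/\Gamma\Z)^\ell$, and a number $\Lambda\ge1$. Let $a=(a_\nu)$ be a nonnegative array supported on finitely many $\nu\in\Z^\ell$, all satisfying
\begin{equation}\label{eq:admissible}
\nu\equiv z\pmod\Gamma,\qquad\nu_{i+1}\ge\nu_i+\Gamma,\qquad\nu_\ell\le-\Gamma .
\end{equation}
For $u\in\Z$ put $N_u=\lceil2^{-u/2}\rceil$. For a prefix $\sigma=(\nu_1,\dots,\nu_i)$ with $0\le i\le\ell$, let $a_\sigma$ be the $\ell^2$ norm of $a$ over the indices that begin with $\sigma$. Starting from the longest prefixes, define trigonometric polynomials by
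\begin{equation}\label{eq:nested}
A_\sigma=a_\sigma\quad(i=\ell),\qquad A_\sigma(s)=\Lambda^{\ell-i}a_\sigma+\sum_uA_{(\sigma,u)}(s)\cos(N_us)\quad(i<\ell).
\end{equation}
Note that $A_\sigma=0$ if $a_\sigma=0$. We call $\varphi=A_\emptyset$ the \emph{nested signal} of $a$. It depends continuously on the entries of $a$. The large constants in \eqref{eq:nested} make each envelope $A_\sigma$ nearly nonnegative, so that the modulus nearly preserves it.

To allow nearby scales in a path, we group its entries into blocks. A \emph{shape} is a list $e=(e^1,\dots,e^\ell)$ of finite nondecreasing integer sequences, each starting with $0$. For $k\in\Z^\ell$, let $p(k)$ be the concatenation of the blocks $k_1+e^1,\dots,k_\ell+e^\ell$. Write $k=\nu+d$ with $\nu\equiv z$ and $d\in(-\Gamma/2,\Gamma/2]^\ell$, and put
$$F_{i,d_i}=U[d_i+e^i]\cos,\qquad Y_k(s)=a_\nu\Big(\prod_{i<\ell}\|F_{i,d_i}\|_1\Big)F_{\ell,d_\ell}(N_{\nu_\ell}s).$$

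\begin{lemma}\label{lem:nested}
The nested signal satisfies $\|\varphi\|_4\le C_\ell\Lambda^\ell\|a\|$, and its degree is at most $2\max\{2^{-\nu_1/2}:a_\nu\ne0\}$. For every shape $e$ and every $r\ge1$ there is $C=C(G,e,r)$ such that
$$\Big(\sum_{k:\ k_{i+1}-k_i\ge2\Gamma}\|U[p(k)]\varphi-Y_k\|_2^2\Big)^{1/2}\le C\Lambda^\ell\big(\Lambda^{-r}+2^{-\Gamma/4}\big)\|a\| .$$
\end{lemma}
\begin{proof}
We begin with the envelopes, considering only those that are nonzero. If $\sigma$ ends in $u$, then \eqref{eq:admissible} gives
\begin{equation}\label{eq:degree}
\deg A_\sigma\le4\cdot2^{-\Gamma/2}2^{-u/2},\qquad|2^{u/2}N_u-1|\le2^{-\Gamma/2}.
\end{equation}
So the $u$th summand in \eqref{eq:nested} has spectrum in the band $\{\xi:|2^{u/2}|\xi|-1|\le5\cdot2^{-\Gamma/2}\}$. This proves the degree bound. The relevant $u$ lie in one class modulo $\Gamma$, so these bands are disjoint and lacunary.

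Let $Z_\sigma$ be the sum over $u$ in \eqref{eq:nested}. For $2\le\rho<\infty$, the Littlewood--Paley inequality on $\T$ \cite[Chapter XV]{zygmund} and Minkowski's inequality give $\|Z_\sigma\|_\rho^2\le C_\rho\sum_u\|A_{(\sigma,u)}\|_\rho^2$. By downward induction on the length $i$ of $\sigma$,
$$\|Z_\sigma\|_\rho\le C_{\rho,\ell}\Lambda^{\ell-i-1}a_\sigma,\qquad\|A_\sigma\|_\rho\le C_{\rho,\ell}\Lambda^{\ell-i}a_\sigma .$$
This includes the bound for $\|\varphi\|_4$. The negative part $A_\sigma^-$ is at most $|Z_\sigma|$ and vanishes unless $|Z_\sigma|>\Lambda^{\ell-i}a_\sigma$. Hence $A_\sigma^-\le|Z_\sigma|^r(\Lambda^{\ell-i}a_\sigma)^{1-r}$. Taking $\rho=2r$, and summing over all prefixes of one length, we get
\begin{equation}\label{eq:envelopes}
\sum_\sigma\|A_\sigma\|_2^2\le C\Lambda^{2\ell}\|a\|^2,\qquad\sum_\sigma\|A_\sigma^-\|_2^2\le C\Lambda^{2\ell-2r}\|a\|^2 .
\end{equation}

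Next we prove four estimates for a single layer.

\emph{Selecting a carrier.} Let $\sigma$ have length $i<\ell$. Write each $j\in\Z$ as $u+d$, with $u\equiv z_{i+1}$ and $d\in(-\Gamma/2,\Gamma/2]$. Then
\begin{equation}\label{eq:select}
\sum_j\big\|\Psi_jA_\sigma-A_{(\sigma,u)}\cdot(\Psi_d\cos)(N_u\cdot)\big\|_2^2\le C2^{-\Gamma/2}\|A_\sigma\|_2^2 .
\end{equation}
To see this, take $\xi$ in the band of $u$. By \eqref{eq:holder} and \eqref{eq:tails}, the sequence $(\psi(2^j\xi^2))_j$ is at squared distance at most $C2^{-\Gamma/2}$ from the sequence $(\psi(2^{j-u}))_j$ truncated to $j-u\in(-\Gamma/2,\Gamma/2]$. At $\xi=0$ both terms in \eqref{eq:select} vanish. Since $\Psi_d\cos=\psi(2^d)\cos$, Plancherel's theorem gives \eqref{eq:select}.

For the other three estimates, let $\sigma$ end in $u$, and put $A=A_\sigma$ and $N=N_u$. Let $F\in\Lb^2(\T)$ have mean $\bar F$. As $\deg A<N/2$, each frequency of $AF(N\cdot)$ has a unique form $\xi=hN+\xi'$ with $h\in\Z$ and $|\xi'|\le\deg A$. In particular $\|AF(N\cdot)\|_2=\|A\|_2\|F\|_2$.

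\emph{Staying in a block.} Suppose that $d'$ is at most $\Gamma/2$ plus the largest entry of $e$. Then
\begin{equation}\label{eq:stay}
\big\|\Psi_{u+d'}(AF(N\cdot))-A\cdot(\Psi_{d'}F)(N\cdot)\big\|_2\le C2^{-\Gamma/4}\|A\|_2\|F\|_2 .
\end{equation}
The two multipliers at $\xi$ are $\psi(2^{u+d'}\xi^2)$ and $\psi(2^{d'}h^2)$. If $h\ne0$, then $2^{u/2}\xi/h=1+O(2^{-\Gamma/2})$ by \eqref{eq:degree}, and \eqref{eq:holder} applies. If $h=0$, the second multiplier is zero and the first is at most $C2^{(d'-\Gamma)/2}\le C2^{-\Gamma/4}$.

\emph{Leaving a block.} The spectrum of $A\cdot(F-\bar F)(N\cdot)$ lies in $|\xi|\ge N/2$. By \eqref{eq:tails},
\begin{equation}\label{eq:leave}
\sum_{j>u+\Gamma}\big\|\Psi_j(AF(N\cdot))-\bar F\,\Psi_jA\big\|_2^2\le G(2^{\Gamma-2})^2\|A\|_2^2\|F\|_2^2\le C2^{-\Gamma}\|A\|_2^2\|F\|_2^2 .
\end{equation}

\emph{Taking the modulus.} Since $|A|-A=2A^-$,
\begin{equation}\label{eq:modulus}
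\big\||AF(N\cdot)|-A\cdot|F|(N\cdot)\big\|_2\le2\|A^-\|_2\|F\|_\infty .
\end{equation}

We now follow all paths at once. After $i$ blocks, our approximation to the propagated signal is
$$\Big(\prod_{l<i}\|F_{l,d_l}\|_1\Big)A_{(\nu_1,\dots,\nu_i)}\,F_{i,d_i}(N_{\nu_i}\cdot).$$
For the first entry of the first block, use \eqref{eq:select} and \eqref{eq:modulus}. For each further entry in a block, use \eqref{eq:stay} and \eqref{eq:modulus}. For the first entry of block $i+1$, use \eqref{eq:leave}, \eqref{eq:select} and \eqref{eq:modulus} in that order. Here \eqref{eq:leave} applies because $k_{i+1}\ge k_i+2\Gamma>\nu_i+\Gamma$, and the mean of $F_{i,d_i}\ge0$ is $\|F_{i,d_i}\|_1$. After the last block the approximation is $Y_k$.

It remains to add the errors. Neither a wavelet nor the modulus increases $\|F\|_2$ or $\|F'\|_2$. So every profile $F$ in a block with offset $d$ has $\|F\|_2,\|F'\|_2\le\psi(2^d)$, and hence $\|F\|_\infty\le C\psi(2^d)$. Since $\sum_d\psi(2^d)^2=1$, summing squared errors over the offsets costs only a constant. The sum over prefixes is bounded by \eqref{eq:envelopes}. Thus the errors introduced in any one layer have $\ell^2(\Lb^2)$ norm at most $C\Lambda^\ell(\Lambda^{-r}+2^{-\Gamma/4})\|a\|$. By \eqref{eq:nonexp}, later layers do not increase them.
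\end{proof}

\section{Optimality of the Nonwindowed Scattering Norm}\label{sec:majorant}
In this section $G$ is strictly decreasing, so $\psi>0$ on $(0,\infty)$. If $f$ is not constant, then $\Psi_jf$ is continuous, nonzero and of mean zero, so $|\Psi_jf|$ is not constant either. All moments of a nonconstant function are therefore positive, on $\M$ and on $\T$. In particular the range cannot contain every nonnegative array, and it is natural to ask which arrays it majorizes.

\begin{theorem}\label{thm:majorant}
Suppose that $G$ is strictly decreasing, and let $m\ge1$. There are $j_0\in\Z$ and $C>0$ with the following property. Let $1<q\le2$, and let $b$ be a nonnegative array on
$$\mathcal D=\{p\in\Z^m:j_1\le\dots\le j_m\le j_0\}.$$
Then the following are equivalent:
\begin{enumerate}
\item $b\in\ell^2(\mathcal D)$;
\item some $f\in\Lb^\infty(\M)$ satisfies $\Sc_1[p]f\ge b_p$ for all $p\in\mathcal D$;
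\item some $f\in\Lb^q(\M)$ satisfies $\Sc_q[p]f\ge b_p$ for all $p\in\mathcal D$.
\end{enumerate}
In the second statement one can take $\|f\|_\infty\le C\|b\|$.
\end{theorem}
\begin{proof}
The second statement implies the third because $\Sc_1\le\Sc_q$. The third implies the first by Lemma \ref{lem:upper}. We show that the first implies the second.

We start by dividing the paths into finitely many classes. For each shape $e$ of total length $m$, the number $\kappa(e)=\prod_i\|U[e^i]\cos\|_1$ is positive. Take $r=m+1$ in Lemma \ref{lem:nested}. Choose first $\Lambda(e)$ and then $\Gamma(e)\ge20$ so that its error bound is at most $\kappa(e)\|a\|/4$ for all even $\Gamma\ge\Gamma(e)$.

Put $w_0=0$. Given $w_h$, only finitely many shapes have all consecutive differences within blocks at most $w_h$. Choose an even $\Gamma_h$ that exceeds $\Gamma(e)$ for each of them, and put $w_{h+1}=w_h+2\Gamma_h$. Do this for $0\le h<m$, and let $\Gamma_*=\max_h\Gamma_h$.

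A path $j_1\le\dots\le j_m\le-\Gamma_*$ has $m-1$ gaps $j_{i+1}-j_i$. So there is a least $h<m$ such that no gap lies in $(w_h,w_{h+1}]$. Cut the path at the gaps larger than $w_h$. This writes it as $p(k)$ for one of the shapes $e$ considered at stage $h$, with $k_{i+1}-k_i\ge2\Gamma_h$. Its class is the triple $(h,e,k\bmod\Gamma_h)$. Let $R$ be the number of classes.

Now let $a\ge0$ be a finitely supported array on these paths. We assign one circle of $X_R$ to each class. On that circle we put the nested signal of the array $k\mapsto a_{p(k)}/\kappa(e)$, restricted to the class, with parameters $\Gamma_h$ and $\Lambda(e)$. Call the resulting function $\varphi$.

For a path in the class, the offset $d$ is zero and $\|Y_k\|_1=a_{p(k)}$. Moreover $R\,\Sc_1[p]\varphi$ is the sum of the moments on the individual circles, all of which are nonnegative. Lemma \ref{lem:nested} therefore gives
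$$\|(a-R\,\Sc_1^m\varphi)^+\|\le\tfrac14\|a\|,\qquad\|\varphi\|_4\le C\|a\|,$$
where the positive part is taken entrywise.

Let $\tilde\varphi$ be $\varphi$ truncated to the interval $[-H\|a\|,H\|a\|]$. The $\Lb^4$ bound gives $\|\varphi-\tilde\varphi\|_2\le C\|a\|/H$. Put $f_a=(R/\gamma_1)E\tilde\varphi$. By \eqref{eq:nonexp} and Lemma \ref{lem:transfer}, we can fix $H$ and $N=2^t$ so large that
$$\Big(\sum_{p\in\Z^m_{\le0}}\big|\Sc_1[p-2t]f_a-R\,\Sc_1[p]\varphi\big|^2\Big)^{1/2}\le\tfrac14\|a\| .$$
None of these choices depends on $a$. Set $j_0=-\Gamma_*-2t$ and relabel the entry $a_p$ by $p-2t$. For every finitely supported $a\ge0$ on $\mathcal D$ we have obtained
\begin{equation}\label{eq:half}
\|(a-\Sc_1^mf_a)^+\|\le\tfrac12\|a\|,\qquad\|f_a\|_\infty\le C\|a\| .
\end{equation}
On arrays supported in a given finite set, $a\mapsto f_a$ is continuous into $\Lb^2$.

Let $\mathcal D'\subset\mathcal D$ be finite. By \eqref{eq:half}, the continuous map
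$$a\longmapsto\big(b_p+(a_p-\Sc_1[p]f_a)^+\big)_{p\in\mathcal D'}$$
sends the compact convex set $\{a\in\R^{\mathcal D'}:a\ge0,\ \|a\|\le2\|b\|\}$ into itself. By Brouwer's theorem it has a fixed point $a$. At this point, for $p\in\mathcal D'$,
$$\Sc_1[p]f_a\ge a_p-(a_p-\Sc_1[p]f_a)^+=b_p,\qquad\|f_a\|_\infty\le2C\|b\| .$$

Finally, let $\mathcal D'$ increase to $\mathcal D$. A subsequence of the corresponding functions converges weakly in $\Lb^2$ to some $f$ with $\|f\|_\infty\le2C\|b\|$. Each $\Psi_j$ is compact on $\Lb^2(\M)$, so the convergence is strong after the first wavelet. Hence every moment converges, and $\Sc_1[p]f\ge b_p$ on $\mathcal D$.
\end{proof}

\begin{corollary}
Let $G$ and $\mathcal D$ be as in Theorem \ref{thm:majorant}, let $1\le q\le2$, and let $w_p\ge0$ be weights. Then $\sum_{p\in\mathcal D}w_p(\Sc_q[p]f)^2$ is finite for all bounded $f$ if and only if the weights are bounded on $\mathcal D$. Moreover, there is a bounded $f$ such that $\Sc_q^mf$ lies in no $\ell^s$ with $s<2$.
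\end{corollary}
\begin{proof}
Bounded weights are covered by \eqref{eq:nonexp}. If the weights are unbounded, apply the theorem to some $b\in\ell^2$ with $\sum w_pb_p^2=\infty$. For the last claim, take $b\in\ell^2\setminus\bigcup_{s<2}\ell^s$.
\end{proof}

\section{Entropy and Independence for Bandlimited Functions}\label{sec:entropy}
We return to a general nonincreasing $G$. Fix $m$ and a finite nonempty set $Q\subset[1,2]$. Put $J=\lfloor\log_2\lambda\rfloor$, and define the well-separated paths
$$P_{J,w}=\{p\in\Z^m:\ j_1\ge-J+w,\quad j_{i+1}-j_i\ge w,\quad j_m\le-w\}.$$
If $J\to\infty$ and $1\le w=o(J)$, then $|P_{J,w}|\sim J^m/m!$. So this set contains all but a vanishing fraction of the frequency-decreasing paths in $[-J,0]^m$.

\subsection{A Linear Model for the Moments}
The $q$th powers of the moments add over disjoint circles. We use this to realize a convolution with the kernel
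$$h_q(d)=\prod_{i=1}^m\psi(2^{d_i})^q,\qquad d\in\Z^m .$$
The Fourier transform of $h_q$ may have zeros. The following lemma, whose determinant bound is Szeg\H{o}'s inequality \cite{szego}, shows that they do little harm.

\begin{lemma}\label{lem:toeplitz}
Let $P\subset\Z^m$ be finite and nonempty, and define $K:\ell^2(\Z^m)\to\R^P$ by $Kx=(h_q*x)|_P$. With constants independent of $P$, the least eigenvalue of $KK^*$ is at least $c|P|^{-C}$. For $\rho>0$, the set $\{(h_q*x)|_P:\|x\|_\infty\le\rho\}$ has volume at least $(c\rho)^{|P|}$.
\end{lemma}
\begin{proof}
The sequence $\psi(2^d)^q$ is nonzero and decays exponentially. Its Fourier series is therefore real analytic, with finitely many zeros, each of finite order. Hence $\log|\widehat h_q|$ is integrable on $\T^m$, and the set $\{|\widehat h_q|<\eta\}$ has measure at most $C\eta^c$.

For a unit vector $u\in\R^P$ we have $\|K^*u\|^2=\int|\widehat h_q|^2|\widehat u|^2$ and $|\widehat u|^2\le|P|$. Choose $\eta=c|P|^{-C}$ so that the set above has measure at most $1/(2|P|)$. Then $\|K^*u\|^2\ge\eta^2/2$, which is the first claim.

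Let $(u_i)$ be an orthonormal eigenbasis of $KK^*$. Then $\sum_i|\widehat u_i|^2=|P|$ pointwise, and Jensen's inequality gives
$$\log\det KK^*=\sum_i\log\int|\widehat h_q|^2|\widehat u_i|^2\ge|P|\int\log|\widehat h_q|^2 .$$
For a large finite $W\subset\Z^m$, let $K_W$ consist of the columns of $K$ indexed by $W$. The volume of the zonotope $K_W[-\rho,\rho]^W$ is $(2\rho)^{|P|}$ times the sum of the absolute values of the maximal minors of $K_W$. By the Cauchy--Binet formula, it is at least $(2\rho)^{|P|}(\det K_WK_W^*)^{1/2}$. Let $W$ increase to $\Z^m$.
\end{proof}

To handle several exponents, consider the map $\alpha\mapsto(\sum_i\alpha_i^q)_{q\in Q}$ on $(0,\infty)^{|Q|}$. At $\alpha=(1,2,\dots,|Q|)$, its Jacobian $(q\alpha_i^{q-1})$ is a generalized Vandermonde matrix with rescaled rows, and so is invertible. The map therefore has a continuous right inverse $\alpha(\cdot)$ on a cube $I=x^0+[-\rho,\rho]^Q\subset[1/2,\infty)^Q$. For $x\in I^{\Z^m}$, let $x_q$ be the sequence of its $q$-coordinates. Then $c\le h_q*x_q\le C$.

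\begin{lemma}\label{lem:model}
Let $r\ge1$ and $\Lambda\ge1$. Let $\Gamma$ be a sufficiently large even integer, and suppose that $P=P_{J,4\Gamma}$ is nonempty. There are numbers $\tau_q\ge c\Lambda^{-m}\Gamma^{-m}J^{-m/2}$ and signals $f_x\in B_\lambda$, depending continuously on finitely many coordinates of $x\in I^{\Z^m}$, such that
$$\Big(\sum_{q\in Q}\sum_{p\in P}\big|\Sc_q[p]f_x-\tau_q\,(h_q*x_q)(p)^{1/q}\big|^2\Big)^{1/2}\le C_r\big(\Lambda^{-r}+2^{-\Gamma/10}\big).$$
The constant $c$ and the threshold for $\Gamma$ do not depend on $r$, $\Lambda$ or $\lambda$.
\end{lemma}
\begin{proof}
Let $W=\Z^m\cap(-\Gamma/2,\Gamma/2]^m$ and $V=\{p+2\Gamma-d:p\in P,\ d\in W\}$. Every $\nu\in V$ satisfies the two inequalities in \eqref{eq:admissible}, as well as $\nu_1\ge-J+5\Gamma$. In particular $|V|\le J^m$.

We use $R=|Q|\Gamma^m$ circles, indexed by pairs $(z,i)$ with $z\in(\Z/\Gamma\Z)^m$ and $1\le i\le|Q|$. On the circle $(z,i)$, put the nested signal of the array
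$$a_\nu=\alpha_i\big(x(\nu-2\Gamma)\big),\qquad\nu\in V,\quad\nu\equiv z .$$
The resulting function $\varphi$ on $X_R$ satisfies $\|\varphi\|_2\le C\Lambda^mJ^{m/2}$.

Apply Lemma \ref{lem:nested} with $m$ blocks of length one, so that $F_{i,d_i}=\psi(2^{d_i})|\cos|$. Fix $p\in P$. As $z$ varies, the offset of $p+2\Gamma$ runs once through $W$. Summing over the circles shows that $\Sc_q[p+2\Gamma]\varphi$ equals
$$\kappa_qR^{-1/q}\Big(\sum_{d\in W}h_q(d)\,x_q(p-d)\Big)^{1/q},\qquad\kappa_q=(2/\pi)^{m-1}\|\cos\|_q,$$
up to an error of $\ell^2(P)$ norm at most $C_r\Lambda^mJ^{m/2}(\Lambda^{-r}+2^{-\Gamma/4})$. We have $\sum_{d\notin W}h_q(d)\le C2^{-\Gamma/4}$ and $h_q*x_q\ge c$. So we may extend the sum to all of $\Z^m$ with an error of the same size.

Now transplant with $N=2^\Gamma$. For large $\Gamma$ we have $N\ge R$ and $(R/N)^{1/5}\le2^{-\Gamma/10}$. The degree of $\varphi$ is at most $2\cdot2^{(J-5\Gamma)/2}$, so $\|\nabla E\varphi\|_2\le C2^{-\Gamma}\sqrt\lambda\,\|\varphi\|_2$. If $\Pi$ is the orthogonal projection onto the $\lambda$-bandlimited functions, it follows that $\|E\varphi-\Pi E\varphi\|_2\le C2^{-\Gamma}\|\varphi\|_2$. Set
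$$f_x=c_0\Lambda^{-m}J^{-m/2}\,\Pi E\varphi,\qquad\tau_q=c_0\Lambda^{-m}J^{-m/2}\,\kappa_q(\gamma_q/R)^{1/q},$$
where $c_0$ is small enough that $\|f_x\|_2\le1$. Lemma \ref{lem:transfer} and \eqref{eq:nonexp} give the estimate.
\end{proof}

\subsection{The Entropy of the Range}
Recall that $\mathcal N(\lambda,\varepsilon)$ is the covering number of $\{(\Sc_q^mf)_{q\in Q}:f\in B_\lambda\}$ in $\ell^2(\Z^m\times Q)$. In the next theorem, $\varepsilon$ may tend to zero arbitrarily slowly compared with $\lambda$.

\begin{theorem}\label{thm:entropy}
Let $m\ge1$, and let $Q\subset[1,2]$ be finite and nonempty. If $\lambda\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log\lambda)$, then
$$\log\mathcal N(\lambda,\varepsilon)=(1+o(1))\,|Q|\,\frac{(\log_2\lambda)^m}{m!}\,\log\frac1\varepsilon .$$
\end{theorem}
\begin{proof}
For the upper bound, let $w\ge1$ be an integer and $f\in B_\lambda$. By \eqref{eq:tails}, for any $g\in\Lb^2(\M)$,
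$$\sum_{j\le-J-w}\|\Psi_jf\|_2^2\le C2^{-w},\qquad\sum_{j>w}\|\Psi_jg\|_2^2\le G(2^w\lambda_1)^2\|g\|_2^2\le C2^{-w}\|g\|_2^2,$$
where $\lambda_1$ is the first positive eigenvalue of $L$. The modulus does not increase the norm of the gradient, and $\sum_j2^ju\,\psi(2^ju)^2$ is bounded in $u>0$. Therefore
$$\sum_j\sum_{k\le j-w}\big\|\Psi_k|\Psi_jg|\big\|_2^2\le C\sum_j2^{j-w}\|\nabla\Psi_jg\|_2^2\le C2^{-w}\|g\|_2^2 .$$
Together with \eqref{eq:nonexp}, these bounds show that the moments outside the set of paths
$$j_1>-J-w,\qquad j_{i+1}>j_i-w,\qquad j_m\le w$$
have norm at most $C2^{-w/2}$. This is at most $\varepsilon/2$ for some $w=O(\log(1/\varepsilon))=o(J)$.

On the displayed set, the numbers $j_i+(i-1)w$ increase strictly and lie in $(-J-w,mw]$. So the set has at most $(J+(m+1)w)^m/m!$ elements. The range thus lies within $\varepsilon/2$ of a ball of radius $|Q|^{1/2}$ in a subspace of dimension $D'\le(1+o(1))|Q|J^m/m!$. Hence $\mathcal N\le(C/\varepsilon)^{D'}$.

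For the lower bound, fix $\eta\in(0,1)$. In Lemma \ref{lem:model}, take $\Lambda=\varepsilon^{-\eta}$, $r=2/\eta$ and $\Gamma=2\lceil10\log_2(1/\varepsilon)\rceil$. The error is then at most $C_r\varepsilon^2$, which is less than $\varepsilon$ for small $\varepsilon$. Since $\Gamma=o(J)$, we have $D:=|Q||P|\sim|Q|J^m/m!$. Let
$$\mathcal Y=\big\{\big(\tau_q(h_q*x_q)(p)^{1/q}\big)_{p\in P,\,q\in Q}:x\in I^{\Z^m}\big\}\subset\R^D .$$
The sequences $x_q$ vary independently, and the derivative of $y\mapsto y^{1/q}$ is bounded below on $[c,C]$. So Lemma \ref{lem:toeplitz} gives
$$\operatorname{vol}\mathcal Y\ge\big(c\Lambda^{-m}\Gamma^{-m}J^{-m/2}\big)^D .$$
Every point of $\mathcal Y$ is within $\varepsilon$ of the projection of the range onto $\R^{P\times Q}$. Thus $\mathcal Y$ is covered by $\mathcal N$ balls of radius $2\varepsilon$, each of volume at most $(C\varepsilon/\sqrt D)^D$. As $D\ge cJ^m$, we obtain
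$$\log\mathcal N\ge D\big((1-m\eta)\log(1/\varepsilon)-m\log\Gamma-C\big).$$
Here $\log\Gamma=o(\log(1/\varepsilon))$, and $\eta$ is arbitrary.
\end{proof}

The upper bound kept only the nearly frequency-decreasing paths. The theorem implies that no stable nonlinear compression does asymptotically better.

\begin{corollary}
In the regime of Theorem \ref{thm:entropy}, suppose that a map from the unit ball of $\R^d$ to $\ell^2(\Z^m\times Q)$ has Lipschitz constant $O(1)$, and that its image comes within $\varepsilon$ of $(\Sc_q^mf)_{q\in Q}$ for every $f\in B_\lambda$. Then $d\ge(1-o(1))|Q|(\log_2\lambda)^m/m!$.
\end{corollary}
\begin{proof}
Such a map gives $\mathcal N(\lambda,2\varepsilon)\le(C/\varepsilon)^d$.
\end{proof}

\subsection{Prescribing the Moments Exactly}

\begin{theorem}\label{thm:cube}
Let $m\ge1$, and let $Q\subset[1,2]$ be finite and nonempty. There is $C$ such that the following holds for all sufficiently large $\lambda$, with $P=P_{J,C\log J}$. There is a cube of side $J^{-C}$ in $\R^{P\times Q}$ such that, for every $b$ in this cube, some $f\in B_\lambda$ satisfies
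$$\Sc_q[p]f=b_{p,q}\qquad\text{for all }p\in P,\ q\in Q .$$
\end{theorem}
\begin{proof}
We use Lemma \ref{lem:model} with $\Lambda=J$ and $P=P_{J,4\Gamma}$, where $\Gamma\le J$ is chosen below. Then $\tau_q\ge cJ^{-3m}$. Let $y^0$ be the vector $(\tau_q(h_q*x_q)(p)^{1/q})$ for the constant sequence $x=x^0$.

Let $K_q$ be the operator of Lemma \ref{lem:toeplitz}. For $y\in\R^{P\times Q}$ near $y^0$, define
$$x_q(y)=x_q^0+K_q^*(K_qK_q^*)^{-1}\big[(y_q/\tau_q)^q-(y^0_q/\tau_q)^q\big],$$
with powers taken entrywise. Then $\tau_q(h_q*x_q(y))^{1/q}=y_q$ on $P$. By Lemma \ref{lem:toeplitz} and $|P|\le J^m$, the operator $K_q^*(K_qK_q^*)^{-1}$ has norm at most a fixed power of $J$. So there is $C_1$, independent of $\Gamma$ and $r$, such that for large $J$
$$\|y-y^0\|_\infty\le2J^{-C_1}\quad\Longrightarrow\quad x(y)\in I^{\Z^m}.$$

Take $r=C_1+1$ and $\Gamma=2\lceil5r\log_2J\rceil$. For large $J$, the continuous map $\Theta(y)=(\Sc_q[p]f_{x(y)})_{p,q}$ then satisfies $\|\Theta(y)-y\|_\infty\le J^{-C_1}$ on this cube. If $\|b-y^0\|_\infty\le J^{-C_1}$, the map $y\mapsto b+y-\Theta(y)$ sends the cube into itself. At a fixed point, $\Theta(y)=b$. Enlarging the constant only shrinks the set of paths and the cube, so one constant $C$ serves for both.
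\end{proof}

\section{Comparing Different Exponents}
Within one layer, each exponent contributes equally to \eqref{eq:weyl}. When all layers are available, the exponents $1$ and $2$ are linked by conservation of energy, as they are on Euclidean space \cite{mallat,getter}. We include a short proof for our setting. Write $\mathcal E_m(f)=\|\Sc_2^mf\|^2$.

\begin{lemma}\label{lem:energy}
For $f\in\Lb^2(\M)$ and $m\ge1$ we have $\mathcal E_m(f)=\sum_{k\ge m}\|\Sc_1^kf\|^2$. In particular $\mathcal E_m(f)\to0$ as $m\to\infty$. Moreover,
$$\|\Sc_2^mf-\Sc_2^mg\|^2\le\sum_{k\ge m}\|\Sc_1^kf-\Sc_1^kg\|^2 .$$
\end{lemma}
\begin{proof}
Since $U[p]f\ge0$, we have $\mathcal E_m-\mathcal E_{m+1}=\|\Sc_1^mf\|^2$. So $\mathcal E_m$ decreases, and we must show that its limit is zero.

Suppose first that $f\in H^1(\M)$. Then $\sum_{p\in\Z^m}\|\nabla U[p]f\|_2^2\le\|\nabla f\|_2^2$. By Rellich's theorem, for each $\eta>0$ there is $C_\eta$ such that $\|u\|_2^2\le\eta\|\nabla u\|_2^2+C_\eta\|u\|_1^2$ on $H^1(\M)$. Summing over $u=U[p]f$ gives
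$$\mathcal E_m\le\eta\|\nabla f\|_2^2+C_\eta(\mathcal E_m-\mathcal E_{m+1}).$$
Let $m\to\infty$ and then $\eta\to0$. The case of general $f$ follows by density and \eqref{eq:nonexp}.

Applying the identity to $U[p]f$ shows that $\Sc_2[p]f$ is the $\ell^2$ norm of the $\Lb^1$ moments of $f$ along $p$ and all its extensions. The last claim follows from the triangle inequality.
\end{proof}

Nothing of this kind holds strictly between $1$ and $2$. The proof uses a two-scale limit, in the spirit of \cite{allaire}.

\begin{theorem}\label{thm:exponent}
Let $1<q<2$, and let $Q\subset[1,2]$ be a finite set with $q\notin Q$. There are functions $f_i,g_i$ on $\M$, bounded in absolute value by $2$, such that $\|\Sc_q^1f_i-\Sc_q^1g_i\|$ has a positive limit as $i\to\infty$, while
$$\sum_{m\ge1}\|\Sc_1^mf_i-\Sc_1^mg_i\|^2\to0\qquad\text{and}\qquad\|\Sc_r^mf_i-\Sc_r^mg_i\|\to0\quad\text{for all }m\ge1,\ r\in Q .$$
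\end{theorem}
\begin{proof}
We may assume that $1\in Q$. Put $o_r(y)=(1+y)^r-(1-y)^r$, so that $o_1(y)=2y$ and $o_2(y)=4y$. The function $y$ and the functions $o_r$ with $1<r<2$ are linearly independent on $(0,1)$, because the latter have different singularities at $y=1$. So there is a finitely supported signed measure on $(0,1)$, of total variation one, that annihilates $o_r$ for all $r\in Q$ but does not annihilate $o_q$.

Partition $\M$ into one set for each atom. For an atom at $y$ with mass $\omega$, let the set have measure $|\omega|$, and put $u=y\operatorname{sgn}\omega$ on it. Since $o_r$ is odd,
\begin{equation}\label{eq:skew}
\|1+u\|_r=\|1-u\|_r\quad(r\in Q),\qquad\|1+u\|_q\ne\|1-u\|_q .
\end{equation}
With $N=2^i$ and $\theta=\operatorname{dist}(x_0,\cdot)$, define
$$f_i=(1+u)\cos(N\theta),\qquad g_i=(1-u)\cos(N\theta).$$

The function $\theta$ is smooth with $|\nabla\theta|=1$ on an open set $\M'$ of full measure. The image of $\mu$ under $\theta$ has a bounded density with compact support. So for $a\in\Lb^\infty(\M)$, $F\in\Lb^2(\T)$ and $1\le r\le2$,
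\begin{equation}\label{eq:fejer}
\|aF(N\theta)\|_2\le C\|a\|_\infty\|F\|_2,\qquad\|aF(N\theta)\|_r\to\|a\|_r\|F\|_r .
\end{equation}
We claim that also
\begin{equation}\label{eq:twoscale}
\sum_j\big\|\Psi_j(aF(N\theta))-\bar F\,\Psi_ja-a\cdot(\Psi_{j+2i}F)(N\theta)\big\|_2^2\to0 .
\end{equation}
The expression inside the norm is bilinear in $a$ and $F$, and it vanishes for constant $F$. By \eqref{eq:fejer} and density, it suffices to treat a complex exponential $F$ of frequency $h\ne0$. For such $F$ the sum is at most $4\|a\|_2^2$, so we may take $a\in C_c^\infty(\M')$. Then $\|(N^{-2}L-h^2)(aF(N\theta))\|_2=O(1/N)$. The spectral measure of $aF(N\theta)$ for $N^{-2}L$ therefore concentrates at $h^2$, and \eqref{eq:holder} gives \eqref{eq:twoscale}.

In $\ell^2(\Lb^2)$, the second term of \eqref{eq:twoscale} tends to zero on $j\le-i$, and the third tends to zero on $j>-i$. Split a path $p\in\Z^m$ as $(p',p'')$, where $p'$ is its longest initial segment with all entries at most $-i$. Let $F_{p'}=U[p'+2i]\cos$, with $F_\emptyset=\cos$. For bounded $a\ge0$, put
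$$Y_i[p]=\begin{cases}aF_{p'}(N\theta)&\text{if }p''\text{ is empty},\\ \bar F_{p'}\,U[p'']a&\text{otherwise.}\end{cases}$$
Then, for every $m$,
\begin{equation}\label{eq:limit}
\sum_{p\in\Z^m}\big\|U[p](a\cos N\theta)-Y_i[p]\big\|_2^2\to0 .
\end{equation}
This follows by induction on $m$, using \eqref{eq:nonexp}. If $p''$ is nonempty, then $U[j]Y_i[p]=Y_i[(p,j)]$ exactly. For the remaining paths, apply \eqref{eq:twoscale} to each fixed profile $U[\pi]\cos$ with $\pi\in\Z^m$, and take moduli. The sum over $\pi$ converges by dominated convergence, because of \eqref{eq:fejer} and $\sum_\pi\|U[\pi]\cos\|_2^2\le1$.

Wavelets annihilate constants, so $U[p''](1+u)=U[p''](1-u)$ whenever $p''$ is nonempty. Only the paths with empty $p''$ can distinguish $f_i$ from $g_i$ in the limit. By \eqref{eq:limit}, \eqref{eq:fejer} and dominated convergence,
$$\|\Sc_r^mf_i-\Sc_r^mg_i\|\to\big|\|1+u\|_r-\|1-u\|_r\big|\cdot\|\Sc_r^m\cos\|,\qquad1\le r\le2 .$$
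By \eqref{eq:skew}, the limit is zero for $r\in Q$. It is positive for $r=q$ and $m=1$, since $\|\Sc_q^1\cos\|=\|\cos\|_q$.

It remains to sum over $m$ when $r=1$. By Lemma \ref{lem:energy} and \eqref{eq:limit}, with $a=1+u$,
$$\limsup_{i\to\infty}\sum_{k\ge m}\|\Sc_1^kf_i\|^2=\limsup_{i\to\infty}\mathcal E_m(f_i)\le\|a\|_2^2\,\mathcal E_m(\cos)+\sum_{l=1}^{m-1}\|\Sc_1^l\cos\|^2\,\mathcal E_{m-l}(a).$$
The right side tends to zero as $m\to\infty$, by Lemma \ref{lem:energy} on $\T$ and on $\M$. The same holds for $g_i$. So convergence in each layer implies convergence of the whole sum.
\end{proof}

\section{Conclusions and Future Work}
For a strictly decreasing low-pass filter and $1<q\le2$, square summability is the only restriction on the size of the moments along fine frequency-decreasing paths. For any filter in our class, and when $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log\lambda)$, the moments of bandlimited signals carry to leading order as much information as the number of frequency-decreasing paths permits. Each exponent in $(1,2)$ supplies information that the $\Lb^1$ moments of all depths do not stably contain.

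These results stop short of a complete description of the range. Theorem \ref{thm:majorant} gives majorization rather than equality, and it does not treat paths along which the frequency increases. The moments on those paths are influenced by the nodal sets of the earlier layers, and we expect them to affect the entropy when $\varepsilon$ is a negative power of $\lambda$. We have also kept $m$ fixed. It would be interesting to determine the entropy when the number of layers grows with the bandwidth.

\end{document}
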